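\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,titlesec,natbib}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}

\def\Pr{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tm}{\mathrm{m}}
\newcommand{\tu}{\mathrm{u}}

\begin{document}
\onehalfspacing

\title{\bf Sensitivity Analysis after Flexible Matching:\\ A Short Proof by Random Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational studies use matching to make treated and control units comparable, but matched units seldom have identical covariates. \citet{Li2024} showed that Rosenbaum's sensitivity analysis remains valid after inexact, outcome-blind matching, provided that the sensitivity parameter also accounts for the quality of the match. The original proof computes the distribution of a test statistic given the order statistics of the outcomes, and then constructs hypothetical experiments that reproduce this distribution. We give a shorter proof that needs neither step. Once the units in each matched set are labeled at random, Bayes' rule shows that their actual treatment indicators follow Rosenbaum's model. All six of Li's theorems follow, with the same assumptions and bias measures and with no special convention for ties. The argument also allows conditioning on both potential outcomes, so it is not confined to sharp null hypotheses.
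\end{abstract}

\noindent{\bf Keywords}: Bayes' rule; Inexact matching; Permutation inference; Unmeasured confounding.

\section{Introduction}

When treatment is not randomized, a difference in outcomes between treated and control units may reflect differences that were present before treatment. Matching addresses the measured differences, and a sensitivity analysis asks how large the unmeasured ones would have to be to change the conclusion. In the analysis of \citet{Rosenbaum1987,Rosenbaum2002}, treatments are assigned independently across matched sets, and the chances of treatment for two units in one set differ by at most a given factor.

The usual derivation of this model requires exact matching. Without it, the paired randomization test can fail even when there is no unmeasured confounding \citep{Guo2023,Jin2026}. \citet{PimentelHuang2024} adjusted the assignment probabilities for the remaining covariate differences. They also emphasized a further difficulty: the match depends on the treatments, so exchanging treatments within a set may lead to a different match. \citet{Li2024} removed this difficulty by conditioning on all treatments and covariates and permuting the outcomes instead. The main result of that paper is that the resulting distribution of the test statistic coincides with its distribution under Rosenbaum's model, with an explicit bias that combines matching quality and unmeasured confounding.

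Li's proof, the only one that we know of, has four steps. It shows that the matched sets are independent given their order statistics. It writes down the conditional law of the arrangement of outcomes in each set, with tied values treated as distinct by convention. It deduces the law of the test statistic (Theorems 1 and 4 there). Finally, it constructs hypothetical experiments and verifies that they give the statistic the same law (Theorems 2, 3, 5 and 6 there). These steps are carried out for pairs and again for general sets.

In this paper, we shuffle the outcomes in each matched set and ask which of them belongs to the treated unit. The shuffle has a uniform prior and a product likelihood, so its posterior can be read off. This one calculation replaces the first two steps, and it requires no distribution theory for order statistics. The last two steps are then unnecessary. The treatment indicators of the study itself serve as the experiment, and Li's equality of distributions becomes an equality of random variables. It remains only to bound the ratios of the posterior probabilities. The complete proofs, in \S\ref{sec:proof_law} and \S\ref{sec:proof_main}, take about a page.

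Several ingredients come from earlier work. The conditioning on the design, the separation of the likelihood into two factors, and the weighted-average bound in \S\ref{sec:proof_main} are due to \citet{Li2024}. Permutation weights of the same form underlie the conditional permutation test of \citet{Berrett2020}, who also break ties at random, and the theory of weighted exchangeability \citep{Tibshirani2019,Barber2024}. Random shuffling is a standard device. \citet{Rosenbaum2010} suggested numbering matched units at random to keep their subscripts uninformative, and \citet{ZhangZhao2023} interpreted tests based on exchangeability through an imagined randomization. Our contribution is to use the shuffle to obtain Rosenbaum's model directly under inexact matching. The proofs rely on no result from these works.

\section{Notation, Framework and Assumptions}

\subsection{Data and matching}

We adopt the setting of \citet{Li2024}. Before matching there are $N$ units. Unit $\ell\in[N]=\{1,\ldots,N\}$ has potential outcomes $Y^1_\ell$ and $Y^0_\ell$, covariates $X_\ell$ and a treatment indicator $Z_\ell\in\{0,1\}$.

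\begin{assumption}\label{asmp:iid}
The vectors $(Y^1_\ell,Y^0_\ell,X_\ell,Z_\ell)$, $\ell\in[N]$, are independent copies of $(Y^1,Y^0,X,Z)$.
\end{assumption}

Write $p(y\mid x)$ for the density of $Y^0$ given $X=x$ with respect to a $\sigma$-finite measure $\mu$, which may have atoms, and put $\pi_z(x,y)=\Pr(Z=z\mid X=x,Y^0=y)$.

An algorithm $\mathfrak{M}$ uses the covariates and treatments, but no outcomes, to form $I$ disjoint matched sets. It is otherwise unrestricted. Set $i$ consists of a treated unit $i1$ and controls $i2,\ldots,in_i$. We call $\D=\{(X_\ell,Z_\ell)_{\ell\in[N]},\mathfrak{M}\}$ the design. Let $Y^0_{i(\cdot)}=(Y^0_{i(1)},\ldots,Y^0_{i(n_i)})$ list the control potential outcomes of set $i$ in nondecreasing order, and let
\[
\F=\{\D,\ Y^0_{1(\cdot)},\ldots,Y^0_{I(\cdot)}\}.
\]
A \emph{permutation distribution} is a conditional distribution given $\F$. The adaptive analyses below use an estimate $\hat p(y\mid x)$ from external samples. These are independent of the study, so we may hold them fixed throughout.

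\subsection{Null hypothesis and test statistics}

Under the sharp null hypothesis $H_0:Y^1=Y^0$, all control potential outcomes are observed. We test $H_0$ with a statistic $T=\sum_{i}\sum_{j}Z_{ij}Q_{ij}$ whose scores obey Li's symmetry condition.\footnote{This is Condition 1 of \citet{Li2024} for pairs and Condition 2 for sets. The latter prints $Y^0_{i(j)}$ as the first argument, but the accompanying proof uses $Y^0_{ij}$, as we do.}

\begin{condition}\label{cond:sym}
There are fixed functions $\phi_i$ such that $Q_{ij}=\phi_i(Y^0_{ij},Y^0_{1(\cdot)},\ldots,Y^0_{I(\cdot)})$ for all $i$ and $j$.
\end{condition}

The $j$th smallest outcome in set $i$ then has score $q_{ij}=\phi_i(Y^0_{i(j)},Y^0_{1(\cdot)},\ldots,Y^0_{I(\cdot)})$, which is determined by $\F$.

\subsection{The sensitivity model}

Let $A=(A_{ij})$ be a random binary array with exactly one $1$ in each row $A_i=(A_{i1},\ldots,A_{in_i})$. Given baseline weights $b_{ij}>0$ and biases $\Lambda_i\ge1$, we say that $A$ \emph{follows} $\M(b,\Lambda)$ if its rows are independent and
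\begin{equation}\label{eq:model}
\Pr(A_{ij}=1)=\frac{b_{ij}\Lambda_i^{u_{ij}}}{\sum_{k=1}^{n_i}b_{ik}\Lambda_i^{u_{ik}}}
\qquad\text{for some } u_{ij}\in[0,1].
\end{equation}
The case $b=1$ is Rosenbaum's model, and a general $b$ gives the adaptive form used by \citet{PimentelHuang2024} and \citet{Li2024}.

For a positive vector $v$, write $\rho(v)=\max_jv_j/\min_jv_j$. Products and quotients of vectors are taken entrywise, so $\rho(vv')\le\rho(v)\rho(v')$. If $A$ has independent rows and $\Pr(A_{ij}=1)\propto w_{ij}>0$ in each row, then
\begin{equation}\label{eq:criterion}
A\text{ follows }\M(b,\Lambda)\quad\text{whenever}\quad\rho(w_i/b_i)\le\Lambda_i\text{ for all }i.
\end{equation}
Indeed, after division by their minimum, the entries of $w_i/b_i$ lie in $[1,\Lambda_i]=\{\Lambda_i^u:0\le u\le1\}$.

\subsection{Random labels}

Let $\mathcal{S}_n$ be the set of permutations of $[n]$. Given the data and the design, draw $\tau_i$ uniformly from $\mathcal{S}_{n_i}$, independently across sets, and give unit $ik$ the new label $\tau_i(k)$:
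\[
Y^*_{i,\tau_i(k)}=Y^0_{ik},\qquad Z^*_{i,\tau_i(k)}=Z_{ik}.
\]
The covariates are not relabeled. Someone who sees $\D$ and the array $Y^*$ thus knows the covariates of the treated unit, but is not told which entry of $Y^*_i$ is its outcome.

Let $\kappa_i(1),\ldots,\kappa_i(n_i)$ be the new labels in order of increasing outcome, with the smaller label first in case of a tie. From now on, $A_{ij}=Z^*_{i,\kappa_i(j)}$ denotes the actual treatment of the unit with the $j$th smallest outcome in set $i$. Under Condition \ref{cond:sym}, summing the terms of $T$ in this order gives
\begin{equation}\label{eq:identity}
T=\sum_{i=1}^I\sum_{j=1}^{n_i}A_{ij}q_{ij}.
\end{equation}
We can therefore state Li's theorems as assertions about $A$.

\section{Matched pair studies}

\subsection{Matching quality and unmeasured confounding strength}

Suppose that every $n_i=2$, and abbreviate $Y^0_{i(\cdot)}$ to $(y_1,y_2)$. Li's measures of matching quality and unmeasured confounding for pair $i$ are
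\begin{equation}\label{eq:pair}
R_{\tm i}=\frac{p(y_2\mid X_{i1})\,p(y_1\mid X_{i2})}{p(y_1\mid X_{i1})\,p(y_2\mid X_{i2})},
\qquad
R_{\tu i}=\frac{\pi_1(X_{i1},y_2)\,\pi_0(X_{i2},y_1)}{\pi_1(X_{i1},y_1)\,\pi_0(X_{i2},y_2)}.
\end{equation}
Let $R_i=R_{\tm i}R_{\tu i}$, and obtain $\hat R_{\tm i}$ by substituting $\hat p$ for $p$ in $R_{\tm i}$. The biases for the ordinary and adaptive analyses are
\[
\Gamma_i=\max\{R_i,\,1/R_i\},\qquad
\tilde\Gamma_{\tu i}=\max\{R_i/\hat R_{\tm i},\,\hat R_{\tm i}/R_i\}.
\]
Here and in \S\ref{sec:set}, as in \citet{Li2024}, a ratio is used only where the denominators in its definition are positive.

\subsection{The permutation distribution as a randomization distribution}

\begin{theorem}[Theorems 1--3 of \citealp{Li2024}]\label{thm:pair}
In a matched pair study satisfying Assumption \ref{asmp:iid}, $H_0$ and Condition \ref{cond:sym}, we have $T=\sum_i\sum_jA_{ij}q_{ij}$, where, given $\F$,
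\begin{itemize}
\item[(i)] the rows of $A$ are independent, and $A_{i2}=1$ with probability $R_i/(1+R_i)$;
\item[(ii)] $A$ follows $\M(1,\Gamma)$;
\item[(iii)] $A$ follows $\M(b,\tilde\Gamma_{\tu})$ with $b_i=(1,\hat R_{\tm i})$.
\end{itemize}
\end{theorem}

For intuition, note that in a pair a fair coin decides whether the treated unit's outcome is listed first or second. After we see the list $(y_1,y_2)$, the odds that it was listed second equal the likelihood ratio, which is the product of the two expressions in \eqref{eq:pair}. The uncertainty concerns only the coin, so we never have to ask how the algorithm would have matched under other treatments.

\section{Matched set studies}\label{sec:set}

\subsection{Matching quality and unmeasured confounding strength}

Now allow sets of any size. For $y\in\mathbb{R}^{n_i}$ and $\sigma\in\mathcal{S}_{n_i}$, define
\begin{align*}
p_{i\sigma}(y)&=\prod_{k=1}^{n_i}p(y_{\sigma(k)}\mid X_{ik}),
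&\pi_{i\sigma}(y)&=\prod_{k=1}^{n_i}\pi_{Z_{ik}}(X_{ik},y_{\sigma(k)}),\\
p_{\tm ij}(y)&=\sum_{\sigma:\,\sigma(1)=j}p_{i\sigma}(y),
&w_{ij}(y)&=\sum_{\sigma:\,\sigma(1)=j}p_{i\sigma}(y)\,\pi_{i\sigma}(y).
\end{align*}
When the argument is omitted, it is $y=Y^0_{i(\cdot)}$. Obtain $\hat p_{\tm ij}$ by substituting $\hat p$ for $p$ in $p_{\tm ij}$, and write $p_{\tm i}$, $\hat p_{\tm i}$ and $w_i$ for the vectors indexed by $j$. Li's bias measures for matched sets are
\[
\Gamma_{\tu i}=\frac{\max_\sigma\pi_{i\sigma}}{\min_\sigma\pi_{i\sigma}},\qquad
\Gamma_i=\Gamma_{\tu i}\,\rho(p_{\tm i}),\qquad
\tilde\Gamma_{\tu i}=\Gamma_{\tu i}\,\rho(p_{\tm i}/\hat p_{\tm i}).
\]
The factor $\Gamma_{\tu i}$ equals $1$ without unmeasured confounding. The factor $\rho(p_{\tm i})$, which Li denotes by $\Gamma_{\tm i}$, equals $1$ under exact matching.

\subsection{The permutation distribution as a randomization distribution}

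The next theorem is the only probability calculation in the paper. Its first part is Bayes' rule, and its second part is the first with the labels sorted.

\begin{theorem}\label{thm:law}
Under Assumption \ref{asmp:iid}, the following hold almost surely, with proportionality in $j$.
\begin{itemize}
\item[(i)] Given $(\D,Y^*)$, the rows of $Z^*$ are independent, and $\Pr(Z^*_{ij}=1\mid\D,Y^*)\propto w_{ij}(Y^*_i)$.
\item[(ii)] Given $\F$, the rows of $A$ are independent, and $\Pr(A_{ij}=1\mid\F)\propto w_{ij}$.
\end{itemize}
\end{theorem}

Applying \eqref{eq:criterion} to these weights gives Theorem \ref{thm:pair} and its counterpart for sets.

\begin{theorem}[Theorems 4--6 of \citealp{Li2024}]\label{thm:set}
Under Assumption \ref{asmp:iid}, $H_0$ and Condition \ref{cond:sym}, we have $T=\sum_i\sum_jA_{ij}q_{ij}$, where, given $\F$,
\begin{itemize}
\item[(i)] the rows of $A$ are independent, and $\Gamma_i^{-1}\le\Pr(A_{ij}=1\mid\F)/\Pr(A_{ik}=1\mid\F)\le\Gamma_i$ for all $i,j,k$;
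\item[(ii)] $A$ follows $\M(1,\Gamma)$;
\item[(iii)] $A$ follows $\M(\hat p_{\tm},\tilde\Gamma_{\tu})$.
\end{itemize}
\end{theorem}

The six parts of Theorems \ref{thm:pair} and \ref{thm:set} correspond, in order, to the six theorems of \citet{Li2024}. The independent summands denoted there by $\widetilde Q_i$ are $\sum_jA_{ij}q_{ij}$. The event written there as $\widetilde Q_i=q_{ij}$, with tied scores counted separately, is the event $A_{ij}=1$.

\section{Extensions}

\subsection{Other designs and sharp null hypotheses}

The proof also covers the following variants considered by Li. Assumption \ref{asmp:iid} is used only to obtain independent outcomes with the densities \eqref{eq:density}, so the covariates may be fixed. The hypothesis $H_0$ serves only to make $T$ computable, so any sharp null that determines $Y^0$ can replace it. In a set with one control and several treated units, take the control to be unit $i1$. Theorem \ref{thm:law} then holds with the indicators of control in place of those of treatment in that set.

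\subsection{Heterogeneous treatment effects}\label{sec:hetero}

Theorem \ref{thm:law}(i) uses no ordering of the outcomes. Suppose that $V=(Y^0,Y^1)$ has a conditional density given $X$ with respect to a $\sigma$-finite measure. Replace $Y^0$ by $V$ in the definitions of $p$ and $\pi_z$, let $V^*$ be the relabeled table of potential outcomes, and let $\Gamma^V_i$ be the bias $\Gamma_i$ of \S\ref{sec:set} evaluated at $y=V^*_i$.

\begin{theorem}\label{thm:both}
Under Assumption \ref{asmp:iid}, on the event that $\Gamma^V_i\le\Lambda_i$ for all $i$, the array $Z^*$ follows $\M(1,\Lambda)$ given $(\D,V^*)$.
\end{theorem}

Both potential outcomes of every matched unit are fixed by this conditioning, and no null hypothesis is imposed. Consider a confidence set for the average or a quantile of the individual effects among matched units, computed from treatments, observed outcomes and set membership. Suppose that it has coverage at least $1-\alpha$ for every fixed table of potential outcomes and every assignment law in $\M(1,\Lambda)$. Applied to the relabeled data, it then has conditional coverage at least $1-\alpha$ on the event in Theorem \ref{thm:both}. This is one way to obtain the extension beyond sharp nulls suggested in the discussion of \citet{Li2024}. The cost is a different bias measure: $\Gamma^V_i$ can be much larger than $\Gamma_i$, because $V$ can reveal more about covariates and treatment than $Y^0$ does.

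\section{Discussion}

The random labels do not change Li's tests, since $T$, the scores and the bias measures do not depend on them. Nor do they replace physical randomization, since validity still rests on the sampling of the outcomes. They show that, apart from holding the original treatments fixed, the permutation framework is Rosenbaum's framework with the covariates detached from the individual outcomes. This also explains Li's observation that covariate adjustment fitted to the matched units is not covered: such a fit uses the link between covariates and outcomes that the shuffle hides.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

\begin{center}
\bf\LARGE Supplementary Material
\end{center}

\section{Proof of Theorem \ref{thm:law}}\label{sec:proof_law}

For (i), condition on $\D$, which fixes the matched sets. By Assumption \ref{asmp:iid}, the outcomes $Y^0_{ik}$ are then independent, with $\mu$-densities proportional in $y$ to
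\begin{equation}\label{eq:density}
p(y\mid X_{ik})\,\pi_{Z_{ik}}(X_{ik},y).
\end{equation}
Given also $\tau_1=\sigma_1,\ldots,\tau_I=\sigma_I$, the array $Y^*$ therefore has density $c\prod_ip_{i\sigma_i}(y_i)\,\pi_{i\sigma_i}(y_i)$, where $c$ depends only on $\D$. The labels are uniform a priori, so Bayes' rule gives
\[
\Pr(\tau_1=\sigma_1,\ldots,\tau_I=\sigma_I\mid\D,Y^*)\ \propto\ \prod_{i=1}^Ip_{i\sigma_i}(Y^*_i)\,\pi_{i\sigma_i}(Y^*_i).
\]
Because this is a product, the $\tau_i$ are conditionally independent. Since $Z^*_{ij}=1$ exactly when $\tau_i(1)=j$, summing the $i$th factor over $\sigma_i(1)=j$ proves (i).

For (ii), note that $Y^*$ determines each $\kappa_i$. By (i), the rows of $A$ are independent given $(\D,Y^*)$, with
\[
\Pr(A_{ij}=1\mid\D,Y^*)\ \propto\ w_{i,\kappa_i(j)}(Y^*_i)=w_{ij}(Y^0_{i(\cdot)}).
\]
The equality comes from substituting $\kappa_i\circ\sigma$ for $\sigma$ in the sum on its left, since $Y^*_{i,\kappa_i(k)}=Y^0_{i(k)}$. This conditional law depends on $(\D,Y^*)$ only through $\F$, so it is also the conditional law given $\F$. \qed

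\section{Proof of Theorems \ref{thm:pair} and \ref{thm:set}}\label{sec:proof_main}

In view of \eqref{eq:criterion}, \eqref{eq:identity} and Theorem \ref{thm:law}(ii), we only have to examine the weights $w_i$.

For a pair, each $w_{ij}$ has a single term, and $w_{i2}/w_{i1}=R_i$. Hence $\rho(w_i/b_i)$ equals $\Gamma_i$ for $b_i=(1,1)$ and equals $\tilde\Gamma_{\tu i}$ for $b_i=(1,\hat R_{\tm i})$. This proves Theorem \ref{thm:pair}.

For a general set, each $w_{ij}/p_{\tm ij}$ is a weighted average of numbers $\pi_{i\sigma}$, so $\rho(w_i/p_{\tm i})\le\Gamma_{\tu i}$. Thus, for every positive vector $b_i$,
\begin{equation}\label{eq:bound}
\rho(w_i/b_i)\ \le\ \rho(w_i/p_{\tm i})\,\rho(p_{\tm i}/b_i)\ \le\ \Gamma_{\tu i}\,\rho(p_{\tm i}/b_i).
\end{equation}
The choice $b_i=1$ gives parts (i) and (ii) of Theorem \ref{thm:set}, and the choice $b_i=\hat p_{\tm i}$ gives part (iii). \qed

\section{Proof of Theorem \ref{thm:both}}

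The proof of Theorem \ref{thm:law}(i) applies unchanged with $V$ in place of $Y^0$. Given $(\D,V^*)$, the rows of $Z^*$ are therefore independent, with probabilities proportional to $w_i(V^*_i)$. Inequality \eqref{eq:bound} does not require the argument $y$ to be sorted. At $y=V^*_i$ and $b_i=1$, it gives $\rho\{w_i(V^*_i)\}\le\Gamma^V_i$. The event in the theorem is determined by $(\D,V^*)$, and on it \eqref{eq:criterion} applies. \qed

\end{document}
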